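# The Crossover in Weakly Coupled Lattices of Matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We determine the local eigenvalue statistics of a fixed finite lattice of large Hermitian matrices throughout the crossover from independent sites to a single Wigner–Dyson spectrum. Each site carries a unitarily invariant ensemble with an arbitrary confining polynomial potential, and the energy lies in the bulk of every site. The links are independent, with Haar distributed singular vectors, bounded norm and $\mathrm{tr}\,V^*V\le N^{1-\epsilon}$. Their singular values are otherwise arbitrary. We show that every limit belongs to one explicit family of point processes, and depends only on the densities of states and the transmission coefficients of the links. The limit is the sine process if and only if the conductance across every cut diverges, at whatever rate. At large distances the smoothed correlation of the limit obeys the Brézin–Zee formula.

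&nbsp;

Take two systems of $N$ levels and a perturbation that mixes them,
$$H=\begin{pmatrix}H_1&V\\ V^*&H_2\end{pmatrix}.\tag{1}$$
More generally, put a Hermitian $N\times N$ matrix $H_\alpha$ on each of $C$ sites, and join distinct sites by blocks $V_{\alpha\beta}=V_{\beta\alpha}^*$, some of which may vanish. We keep $C$ fixed and let $N\to\infty$. The blocks on and above the diagonal are independent, and we make two assumptions.

**(A)** $H_\alpha$ has density proportional to $e^{-N\,\mathrm{tr}\,Q_\alpha(H_\alpha)}$, where $Q_\alpha$ is a real polynomial tending to $+\infty$ at both ends of the line. The energy $E$ is fixed, and the limiting density of states of each site is positive there: $\rho_\alpha=\rho_\alpha(E)>0$.

**(B)** For fixed $v_{\max}$ and $0<\epsilon<1$, each link has the form
$$V_{\alpha\beta}=\sum_{k=1}^N v_k\,a_kb_k^*,\qquad 0\le v_k\le v_{\max},\qquad \sum_kv_k^2\le N^{1-\epsilon}.\tag{2}$$
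Here $(a_k)$ and $(b_k)$ are independent Haar distributed orthonormal bases of the two sites. We call each term a channel. The $v_k$ are deterministic and may depend on $N$ and on the link. Random $v_k$ can be treated by conditioning.

We want the limit of the point process formed by the eigenvalues $x_i$ of $N(H-E)$.

Brézin and Zee [1] proposed the Gaussian version of this lattice, which is Wegner's orbital model [2], to describe the passage from uncorrelated sectors to Wigner–Dyson statistics. They computed the smoothed two-level correlation. They also asked whether it is universal when the blocks have non-Gaussian invariant weights, a family they called the trace class. The passage itself takes place on the scale of the level spacing, which smoothing erases.

For Gaussian blocks with mean-field coupling the crossover has been calculated in the physics literature [3]. On a Gaussian lattice, T. Shcherbina [4] proved sine statistics at coupling of order one, and M. and T. Shcherbina [5] derived the supersymmetric sigma model for the two-point function at critical coupling. The closest work to ours is that of Stone, Yang and Yin [6]. They treat Wigner matrices on a ring, joined by a deterministic link $V$ of polynomially small norm. They find sine statistics for $\mathrm{tr}\,V^*V\ge N^{\epsilon}$ and independent sites for $\mathrm{tr}\,V^*V\le N^{-\epsilon}$, and they leave the critical case open. The crossover for band matrices [7], where the number of sites diverges, is a different limit.

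Experience with chaotic scattering [8] suggests the right variables. Let $m_\alpha(\zeta)=\int\rho_\alpha(x)(x-\zeta)^{-1}dx$ and $m_\alpha=m_\alpha(E+i0)$, so that $\mathrm{Im}\,m_\alpha=\pi\rho_\alpha$. The transmission coefficient of a channel, the transmission measure of a link, and its conductance are
$$T(v)=\frac{4\pi^2\rho_\alpha\rho_\beta v^2}{|1-m_\alpha m_\beta v^2|^2}\in[0,1],\qquad \tau_{\alpha\beta}=\sum_kT(v_k)\,\delta_{T(v_k)},\qquad \sigma_{\alpha\beta}=\sum_kT(v_k).\tag{3}$$
Since $m_\alpha m_\beta\notin[0,\infty)$, the denominator is bounded below, and $\sigma_{\alpha\beta}$ is comparable to $\mathrm{tr}\,V_{\alpha\beta}^*V_{\alpha\beta}$. The weak limits of transmission measures are the finite measures
$$\tau=\sigma^0\delta_0+\sum_kT_k\,\delta_{T_k},\qquad \sigma^0\ge0,\quad 0<T_k\le1.\tag{4}$$
We write $\tau\to\infty$ when the total mass diverges. With this point added, the space of measures (4) is compact.

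We now describe the limit. Suppose that each link carries a finite measure (4). Take independent sine processes of intensities $\rho_\alpha$, one for each site, and form a Hermitian matrix indexed by their points $y_i$ in $[-K,K]$. Its diagonal entries are the $y_i$. Distinct points of one site are not coupled. If $i$ belongs to $\alpha$ and $j$ to $\beta>\alpha$, the entry is
$$\frac1{\pi\sqrt{\rho_\alpha\rho_\beta}}\Big(\frac{\sqrt{\sigma^0}}2\,\xi_{ij}+\sum_kt_k\,\xi_i^k\,\overline{\xi_j^k}\Big),\qquad T_k=\frac{4t_k^2}{(1+t_k^2)^2},\quad 0<t_k\le1.\tag{5}$$
All the $\xi$ are independent standard complex Gaussians, with a separate supply for each link. Arrays of this form are familiar from the classification of invariant infinite matrices [9].

If some links equal $\infty$, we first contract the lattice. Sites joined by a path of infinite links merge into a cluster, whose intensity is the sum of theirs. Links inside a cluster are discarded, and the measures of parallel links are added.

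**Theorem 1.**

*(a) As $K\to\infty$, the spectrum of the matrix (5) converges in law, in the vague topology, to a point process $\Xi(\rho,\tau)$. Its law is continuous in the $\tau_{\alpha\beta}$, including at $\infty$.*

*(b) Assume (A) and (B), and suppose that each transmission measure converges to a limit $\tau_{\alpha\beta}$, finite or infinite. Then the spectrum of $N(H-E)$ converges in law to $\Xi(\rho,\tau)$.*

*(c) Under (A), the same conclusion holds for arbitrary deterministic links with $\|V_{\alpha\beta}\|\to0$ and $\mathrm{tr}\,V_{\alpha\beta}^*V_{\alpha\beta}\to J_{\alpha\beta}<\infty$. In this case $\tau_{\alpha\beta}=4\pi^2\rho_\alpha\rho_\beta J_{\alpha\beta}\,\delta_0$.*

By compactness, (b) identifies every subsequential limit of every lattice satisfying (A) and (B).

To make contact with [1], define the operator
$$(\mathcal L\phi)_\alpha=\frac1{2\pi\rho_\alpha}\sum_\beta\sigma_{\alpha\beta}(\phi_\alpha-\phi_\beta).\tag{6}$$
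It is self-adjoint and nonnegative for the weights $\rho_\alpha$. Call its eigenvalues $\gamma_1,\dots,\gamma_C$.

**Theorem 2.** *Let all $\tau_{\alpha\beta}$ be finite, with masses $\sigma_{\alpha\beta}$. Put $n_\eta(u)=\sum_{x\in\Xi(\rho,\tau)}\eta/((x-u)^2+\eta^2)$. For $\eta\ge2$ and $|u|\le\eta$,*
$$\mathrm{Cov}\big(n_\eta(0),n_\eta(u)\big)=\frac12\,\mathrm{Re}\sum_{k=1}^C\frac1{(2\eta+\gamma_k+iu)^2}+O(\eta^{-5/2}),\tag{7}$$
*uniformly in $\tau$ for fixed $\rho$. For fixed $\tau$ the error is $O(\eta^{-7/2})$.*

**Corollary.** *Assume (A) and (B). The spectrum of $N(H-E)$ converges to a sine process if and only if $\sum_{\alpha\in I,\,\beta\notin I}\mathrm{tr}\,V_{\alpha\beta}^*V_{\alpha\beta}\to\infty$ for every nonempty proper set $I$ of sites. It converges to a superposition of $C$ independent sine processes of intensities $\rho_\alpha$ if and only if all these traces tend to zero.*

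The proof treats infinite and finite links separately. Ohm's law for a product of two Green's functions shows that infinite links fuse their sites into one. Finite links are then added by eliminating distant levels, one shell of energies at a time. Since conductances may diverge arbitrarily slowly, we need estimates that lose no power of $N$, or of $\log N$, on the scale of the level spacing.

&nbsp;

We begin with the Green's functions. Let $P_\alpha$ project on site $\alpha$, and write $A_{ij}$ for matrix elements in an eigenbasis of $H$. With $\eta=\mathrm{Im}\,z$ and $\zeta=E+z/N$, put
$$G(z)=(H-\zeta)^{-1},\qquad g_\alpha(z)=\frac1N\mathrm{tr}\,P_\alpha G=\int\frac{\mu_\alpha(dx)}{x-z},\qquad \mu_\alpha=\sum_i(P_\alpha)_{ii}\,\delta_{x_i}.$$
We often use the Ward identity $G^*G=(N/\eta)\,\mathrm{Im}\,G$. The symbols $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_p$ denote the operator, Hilbert–Schmidt and probabilistic $L^p$ norms. Constants in $\lesssim$ may depend on $p$, $C$, $E$, $v_{\max}$, $\epsilon$ and the potentials, and $c$ is a small positive constant.

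We use the following standard facts about a single site [10]. The moments of $\|H_\alpha\|$ are bounded. For a polynomial $f$, we have $\|N^{-1}\mathrm{tr}f(H_\alpha)-\int f\rho_\alpha\|_p\lesssim N^{-1/4}$. Finally, $m_\alpha(\zeta)$ is a root of
$$D_\alpha(g)=g^2+Q_\alpha'(\zeta)\,g+\int q_\alpha(x)\rho_\alpha(x)\,dx,\qquad q_\alpha(x)=\frac{Q'_\alpha(x)-Q'_\alpha(\zeta)}{x-\zeta}.$$
At $\zeta=E$ the roots are $m_\alpha$ and $\bar m_\alpha$. We may therefore fix a box $|\mathrm{Re}\,z|\le c_0N$, $0<\eta\le c_0N$, in which $m_\alpha(\zeta)=m_\alpha+O(|z|/N)$, the other root has imaginary part below $-c$, and $|1-m_\alpha(\zeta)m_\beta(\zeta)v^2|\ge c$.

There are two ways to integrate by parts. The first is in $H_\alpha$. Write $\partial_X$ for the derivative in the direction $X$, extended complex linearly. Using $(H_\alpha-\zeta)P_\alpha G=P_\alpha-\sum_\beta V_{\alpha\beta}G$, we obtain for a smooth observable $F$
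$$\mathbb E\big[(D_\alpha(g_\alpha)+r_\alpha)F\big]=N^{-2}\,\mathbb E\,\partial_{P_\alpha GP_\alpha}F,\tag{8}$$
$$r_\alpha=\frac1N\mathrm{tr}\,q_\alpha(H_\alpha)-\int q_\alpha\rho_\alpha-\frac1N\sum_\beta\mathrm{tr}\,q_\alpha(H_\alpha)V_{\alpha\beta}G.$$

The second, as in [11], rotates the basis $(a_k)$ of one link $V=V_{\alpha\beta}$. For a matrix $X$ on site $\alpha$, let $\mathcal D_X$ be the derivation with $\mathcal D_Xa_k=Xa_k$ and $\mathcal D_Xa_k^*=-a_k^*X$. Then $\mathcal D_XH=XV-V^*X$. Fix a channel $(v,a,b)$, and let $e_{pq}$ be the matrix units of site $\alpha$. Invariance of Haar measure gives, for a vector-valued observable $\Phi$,
$$N\,\mathbb E\,a^*\Phi=\mathbb E\sum_{p,q}a^*e_{qp}\,\mathcal D_{e_{pq}}\Phi.\tag{9}$$
There is a corresponding identity at the other end of the link.

Let $\mathcal G$ be the $2\times2$ matrix of $G$ in the vectors $a,b$, and put
$$\mathbf v=\begin{pmatrix}0&v\\v&0\end{pmatrix},\quad \mathbf g=\mathrm{diag}(g_\alpha,g_\beta),\quad \mathbf m=\mathrm{diag}(m_\alpha(\zeta),m_\beta(\zeta)),\quad \mathbf e(G)=\frac1N\mathrm{diag}(\mathrm{tr}\,GV^*,\mathrm{tr}\,GV).$$
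For $y\in\{a,b\}$, the choice $\Phi=FGy$ yields
$$\mathbb E\big[(\mathcal G-\mathbf g+\mathbf g\mathbf v\mathcal G-\mathbf e(G)\mathcal G)_{ay}\,F\big]=\frac1N\,\mathbb E\,\mathcal D_XF,\qquad X=P_\alpha Gy\,a^*,\tag{10}$$
and likewise for the row $b$. This suggests that $\mathcal G$ is close to $\mathcal M=(1+\mathbf{mv})^{-1}\mathbf m$.

**Lemma 1.** *In the box, for $\eta\ge1$, every $p$ and every channel,*
$$\|g_\alpha-m_\alpha(\zeta)\|_p\lesssim\eta^{-1}+N^{-c},\qquad \|\mathcal G-\mathcal M\|_p\lesssim\eta^{-1/2}+N^{-c}.$$

*Proof.* Put $\delta=\epsilon/8$. Suppose first that, at $z$ and at all points of the box directly above it,
$$\big\|\,y^*|G|\,y\,\big\|_p\lesssim N^{2\delta}\quad\text{for all }p\text{ and all channel vectors }y.\tag{11}$$
We have $|\mathrm{tr}\,BVG|\le\|B\|\,\|V|G|^{1/2}\|_{HS}\,\||G|^{1/2}\|_{HS}$. The channel vectors form bases, so (2) and (11) show that $r_\alpha$ and $\mathbf e(G)$ are $O(N^{-\epsilon/4})$ in every $L^p$.

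We apply (8) in the manner of [12]. Write $D=D_\alpha(g_\alpha)$. Since $\mathrm{Im}\,g_\alpha>0$, the position of the second root gives $(1+|g_\alpha|)\,|g_\alpha-m_\alpha(\zeta)|\lesssim|D|$. By the Ward identity, $N^{-2}\partial_{P_\alpha GP_\alpha}$ applied to $g_\alpha$ or $\bar g_\alpha$ has modulus at most $\eta^{-2}\mathrm{Im}\,g_\alpha$. Taking $F=\bar D|D|^{2p-2}$, we find
$$\|D\|_{2p}^2\lesssim N^{-\epsilon/4}\|D\|_{2p}+\eta^{-2}(1+\|D\|_{2p}).$$
This proves the first estimate.

For the second, let $G'$ be $G$ or $G^*$ and let $x',y'\in\{a,b\}$. With $X$ as in (10),
$$\mathcal D_X(x'^*G'y')=-x'^*XG'y'+x'^*G'Xy'-x'^*G'(XV-V^*X)G'y'.$$
Put $\langle\mathcal G\rangle=(1+\|\mathcal G\|_{HS}^2)^{1/2}$. Because $a^*V=vb^*$ and $\|Gy\|^2\le N\|\mathcal G\|/\eta$, this expression is $O(N\langle\mathcal G\rangle^2/\eta)$.

The matrix $\Theta=(1+\mathbf{mv})(\mathcal G-\mathcal M)/\langle\mathcal G\rangle$ is bounded. For one of its entries $\vartheta$, use (10) with $F=\bar\vartheta|\vartheta|^{2p-2}/\langle\mathcal G\rangle$. The gradient of $F$ in $\mathcal G$ is $O(|\vartheta|^{2p-2}\langle\mathcal G\rangle^{-2})$. Hence
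$$\|\vartheta\|_{2p}^2\lesssim(\eta^{-1}+N^{-c})\|\vartheta\|_{2p}+\eta^{-1},\qquad\text{so that}\qquad \|\Theta\|_p\lesssim\eta^{-1/2}+N^{-c}.$$

It remains to bound the moments of $\mathcal G$. When $\Theta$ is small, $\|\mathcal G\|$ is at most a constant $B$. So at height $t\ge\eta$ the event $\|\mathcal G\|>B$ has probability $O(t^{-p})$ for every $p$. The Ward identity also gives $\|\partial_\eta\mathcal G\|\le\|\mathcal G\|/\eta$, whence
$$\|\mathcal G(u+i\eta)\|\le(t/\eta)\,\|\mathcal G(u+it)\|\qquad(t\ge\eta).\tag{12}$$
Together with $\|\mathcal G\|\le N/\eta$, this bounds all moments of $\mathcal G$. Hölder's inequality gives the second estimate.

Finally we remove the assumption (11), which is trivial for $\eta\ge c_0N^{1-\delta}$. We have
$$|G(u+i\eta)|\lesssim1+\sum_{j\ge0:\ 2^j\eta\le c_0N}\mathrm{Im}\,G(u+i2^j\eta).$$
By (12), bounded moments of $\mathcal G$ above height $\eta$ therefore imply (11) above height $N^{-\delta}\eta$. A bounded number of steps reaches $\eta=1$. ∎

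By (12) and its analogue for $g_\alpha$, the $L^p$ norms of $g_\alpha$ and $\mathcal G$ are $O(1/\eta)$ for $\eta\le1$, and $r_\alpha\to0$ at every fixed nonreal $z$. We record three further consequences:
$$\|\mu_\alpha[-R,R]\|_p\lesssim R\quad(R\ge1),\qquad \|\mu_\alpha[0,R]-\rho_\alpha R\|_p\lesssim R^{1-c}\quad(1\le R\le N^{3/4}),\tag{13}$$
with the same bound for $[-R,0]$, and, for fixed $\theta>0$ and $1\le K\le\sqrt N$,
$$\Big\|\int_{x\notin[-K,\theta K]}\frac{\mu_\alpha(dx)}x-h_\alpha\Big\|_p\lesssim K^{-c},\qquad h_\alpha=\mathrm{Re}\,m_\alpha-\rho_\alpha\log\theta.\tag{14}$$

The first follows from the bound on $\mathrm{Im}\,g_\alpha(iR)$, and is trivial for $R\ge c_0N$. For the second, integrate $g_\alpha$ along $0\to iR\to R+iR\to R$ and take imaginary parts. The two pieces below height one contribute $O(|g_\alpha(i)|+|g_\alpha(R+i)|)$, because $\arctan(1/x)=x/(1+x^2)+O(1/(1+x^2))$.

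For (14), subtract $\mathrm{Re}\,g_\alpha(iK)$ from the integral. What remains is $K^{-1}\int f(x/K)\,\mu_\alpha(dx)$, where $f(x)=x^{-1}1_{x\notin[-1,\theta]}-x/(1+x^2)$. This function has bounded variation, decays like $|x|^{-3}$, and has integral $-\log\theta$. Now integrate by parts and use (13).

&nbsp;

Next we show that averages do not change when the energy moves by a few level spacings. The device is the logarithmic profile of Mermin–Wagner arguments.

**Lemma 2.** *Let $F$ be a product of traces $N^{-k}\mathrm{tr}\,A_1G(z_1)\cdots A_kG(z_k)$. Here the $z_j$ are fixed and nonreal, and the $A_j$ are fixed linear combinations of the $P_\alpha$. Adding the same fixed real number to all the $z_j$ changes $\mathbb EF$ by $o(1)$.*

*Proof.* It suffices to show that $N^{-1}\mathbb E\,\partial_1F\to0$ locally uniformly, where $\partial_1$ is the derivative in the direction of the identity. All moments of $F$ are bounded, by Lemma 1.

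Put $r=N^{-\epsilon/4}$. Choose a smooth function $0\le f\le1$ of $|x-E|$ that equals $1$ within distance $r$ of $E$, vanishes beyond distance $\sqrt r$, and satisfies $|f'(x)|\lesssim1/(|x-E|\log N)$. Let $\lambda_i$ be the eigenvalues of $H_\alpha$, and let square brackets denote divided differences. Integration by parts gives $\mathbb E\,\partial_{f(H_\alpha)}F=\mathbb E\,\Omega F$, where $\Omega=N\sum_iQ_\alpha'(\lambda_i)f(\lambda_i)-\sum_{i,j}f[\lambda_i,\lambda_j]$. A second integration by parts gives
$$\mathbb E\,\Omega^2=\mathbb E\Big[N\sum_iQ_\alpha''(\lambda_i)f(\lambda_i)^2+\sum_{i,j}f[\lambda_i,\lambda_j]^2\Big].$$
Let $d\le d'$ be the distances of two eigenvalues from $E$, each raised to $r$ if it is smaller. Their divided difference is $O\big((1+\log(d'/d))/(d'\log N)\big)$. We sum over dyadic $d,d'$, using (13) for the isolated site. This gives $\mathbb E\,\Omega^2\lesssim N^2/\log N$. So $N^{-1}\mathbb E\,\partial_XF\to0$ for $X=f(H_{\rm d})$, where $H_{\rm d}=\bigoplus H_\alpha$.

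For the remaining direction we have $0\le1-X\le r^{-2}(H_{\rm d}-E)^2$. By Lemma 1 and (2), in every $L^p$,
$$\|(H_{\rm d}-E)G\|_{HS}^2\lesssim N+\sum_{\alpha,\beta}\|V_{\alpha\beta}G\|_{HS}^2\lesssim N^{2-\epsilon}.$$
Hence $N^{-1}\mathbb E\,\partial_{1-X}F=O(r^{-2}N^{-\epsilon})\to0$. ∎

Suppose that all the $z_j$ lie in the upper half-plane. A subsequential limit of $\mathbb EF$ is analytic in the common shift and constant for real shifts, so it equals its value at $i\infty$. Writing $\delta g_\alpha=g_\alpha-m_\alpha$, we obtain for $z,w$ in the upper half-plane
$$\mathbb E\,\delta g_\alpha(z)\to0,\qquad \mathbb E\,\delta g_\alpha(z)\,\delta g_\beta(w)\to0,\qquad N^{-2}\,\mathbb E\,\mathrm{tr}\,G(z)AG(w)A\to0.\tag{15}$$

We now turn to arguments on opposite sides of the real axis, where the conductances appear. For a fixed real combination $A=\sum A_\alpha P_\alpha$, put
$$Y=\frac1NG(\bar w)AG(z),\qquad \phi_\alpha=\frac{\mathbb E\,\mathrm{tr}\,P_\alpha Y}{N\rho_\alpha},\qquad \omega=-i(z-\bar w).$$

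**Lemma 3.** *Fix $z,w$ with $\mathrm{Im}\,z,\mathrm{Im}\,w\ge\eta\ge1$ and $|\omega|\le10\eta$. Let $\sigma_*=\limsup_N\max\sigma_{\alpha\beta}\in[0,\infty]$. Then*
$$\limsup_{N\to\infty}\big|\phi-2\pi(\omega+\mathcal L)^{-1}A\big|\lesssim\eta^{-3/2}\min(1,\sigma_*/\eta).$$

*Proof.* Fix a channel of the link $V=V_{\alpha\beta}$. Let $\mathcal Y$ be the $2\times2$ matrix of $Y$ in this channel, and put $\mathbf y=N^{-1}\mathrm{diag}(\mathrm{tr}\,P_\alpha Y,\mathrm{tr}\,P_\beta Y)$. Both are $O(1/\eta)$ in $L^p$. A tilde indicates the argument $\bar w$. With $\Phi=Yy$, equation (9) and its counterpart for $b$ give
$$\mathbb E\big[(1+\tilde{\mathbf g}\mathbf v)\mathcal Y\big]=\mathbb E\big[\mathbf y(1-\mathbf v\mathcal G)+\mathbf e(\tilde G)\mathcal Y+\mathbf e(Y)\mathcal G\big].$$
We now evaluate $\mathbf m$ at $\zeta=E$. Since $1-\mathbf v\mathcal M=(1+\mathbf{vm})^{-1}$, the main term of $\mathbb E\mathcal Y$ is
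$$(1+\bar{\mathbf m}\mathbf v)^{-1}\,(\mathbb E\mathbf y)\,(1+\mathbf{vm})^{-1}.\tag{16}$$

We need the error in the off-diagonal entries. Put $J=\sum v_k^2$ and $\bar v=N^{-1}\sum v_k$, so that $N\bar v^2\le J$ and $\bar v\to0$. By Lemma 1, the off-diagonal entries of $\mathcal G$ are $O(v+\eta^{-1/2})$ in $L^p$ for large $N$. It follows that $\mathbf e(\tilde G)=O(J/N+\bar v\eta^{-1/2})$, while $\mathbf e(Y)=O(\bar v/\eta)$. The off-diagonal entries of $(1+\bar{\mathbf m}\mathbf v)^{-1}$ are $O(v)$. So the off-diagonal error in (16) is
$$O\big(v\eta^{-3/2}+J/(N\eta)+\bar v\eta^{-3/2}+v\bar v/\eta\big).$$
After multiplication by $v$ and summation over the channels, this becomes $J\,(O(\eta^{-3/2})+o(1))$.

The current through the link is $\mathrm{tr}(V^*-V)Y=\sum_kv_k(\mathcal Y_{ab}-\mathcal Y_{ba})$. Multiplying out (16) and using (3), we obtain Ohm's law:
$$\mathbb E\,\mathrm{tr}(V_{\beta\alpha}-V_{\alpha\beta})Y=-\frac{i\sigma_{\alpha\beta}}{2\pi}\big(\phi_\alpha-\phi_\beta+\varepsilon_{\alpha\beta}\big),\qquad \varepsilon_{\alpha\beta}=-\varepsilon_{\beta\alpha}=O(\eta^{-3/2})+o(1).$$
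On the other hand, the currents at a site satisfy the exact relation
$$\sum_\beta\mathrm{tr}(V_{\beta\alpha}-V_{\alpha\beta})Y=\mathrm{tr}\,[H,P_\alpha]Y=A_\alpha(\tilde g_\alpha-g_\alpha)+\frac{i\omega}N\mathrm{tr}\,P_\alpha Y.$$
With (15), these two equations give
$$\big((\omega+\mathcal L)\phi\big)_\alpha=2\pi A_\alpha-\frac1{2\pi\rho_\alpha}\sum_\beta\sigma_{\alpha\beta}\varepsilon_{\alpha\beta}+o(1).$$
Since $(\omega+\mathcal L)^{-1}=O(1/\eta)$, the bound with $\sigma_*/\eta$ follows.

For the uniform bound, consider a single link, and let $f$ solve
$$(\eta+\mathcal L)f=\frac{\sigma_{\alpha\beta}}{2\pi}\Big(\frac{1_\alpha}{\rho_\alpha}-\frac{1_\beta}{\rho_\beta}\Big).$$
Its $\rho$-weighted mean is zero. By the maximum principle it is largest at $\alpha$ and smallest at $\beta$. Pairing the equation with $f$ gives $(f_\alpha-f_\beta)^2\le f_\alpha-f_\beta$. Thus $|f|\le1$, whatever the conductances. The operator $(\omega+\mathcal L)^{-1}(\eta+\mathcal L)$ is uniformly bounded, so summing over links proves the lemma. ∎

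&nbsp;

We can now show that infinite links fuse their sites. That loop equations characterize the sine process is a theorem of Bourgade and Huang [13]. We derive the form we need from the following result of Kuijlaars and Miña-Díaz [14].

Let $(p_n)_{n\in\mathbb Z}$ be strictly increasing, with $p_n/n\to1/\rho$ as $|n|\to\infty$, and suppose that $\sum_{0<|p_n|<R}1/p_n$ converges as $R\to\infty$. Place in $[-R,R]$ as many particles as there are $p_n$ in this interval, with density proportional to
$$\prod_{i<j}(t_i-t_j)^2\prod_i\prod_{|p_n|>R}(1-t_i/p_n)^2.\tag{17}$$
Then, as $R\to\infty$, the kernel of this ensemble converges locally uniformly to the sine kernel of intensity $\rho$.

**Lemma 4.** *Suppose that the links with $\sigma_{\alpha\beta}\to\infty$ connect the lattice, and put $\rho=\sum\rho_\alpha$. Then $\{x_i\}$ converges in law to the sine process of intensity $\rho$. Moreover $(P_\alpha)_{ij}-(\rho_\alpha/\rho)\delta_{ij}\to0$ in probability, uniformly over $x_i,x_j$ in a bounded interval.*

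*Proof.* Take $A=P_\alpha-\rho_\alpha/\rho$ and pass to a subsequence. By Lemma 2, $N^{-2}\mathbb E\,\mathrm{tr}\,G(\bar w)AG(z)A$ tends to an analytic function $\psi(\omega)$ on the right half-plane. By (15),
$$N^{-2}\,\mathbb E\,\mathrm{tr}\big[\mathrm{Im}\,G(w)\,A\;\mathrm{Im}\,G(z)\,A\big]\to\tfrac12\mathrm{Re}\,\psi(\omega),$$
so $\mathrm{Re}\,\psi\ge0$. The spectral gap of $\mathcal L$ diverges, and $A$ is orthogonal to the constants. Lemma 3 therefore gives $\psi(2\eta)=O(\eta^{-3/2})$. By Harnack's inequality, a nonzero nonnegative harmonic function on a half-plane cannot decay faster than $1/\eta$. Hence $\mathrm{Re}\,\psi=0$, which at $z=w=i$ says that
$$\mathbb E\sum_{i,j}\frac{|A_{ij}|^2}{(1+x_i^2)(1+x_j^2)}\to0.$$
This is the second assertion.

Pass to a further subsequence along which the points and the functions $g_\alpha$ converge jointly in law. By (13) and Borel–Cantelli, the limiting configuration has $\rho R+O(R^{1-c/2})$ points in each of $[0,R]$ and $[-R,0]$. So the principal value $s(z)=\sum_i(x_i-z)^{-1}$ exists and tends to $i\pi\rho$ at $i\infty$. In the limit,
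$$\delta g_\alpha=(\rho_\alpha/\rho)(s-i\pi\rho).$$
Indeed, the derivatives agree by the second assertion and (13), and both sides vanish at $i\infty$.

Let $F$ be a smooth function, bounded with its derivatives, of finitely many sums $\sum_if(x_i)$ with $f\in C_c^\infty$. The right side of (8) equals $\mathbb E\sum_{i,j}\partial_iF\,|(P_\alpha)_{ij}|^2/(x_j-z)$. Distant $x_j$ contribute little, since $\sum_j|(P_\alpha)_{ij}|^2\le1$. In the limit a factor $(\rho_\alpha/\rho)^2$ cancels from both sides of (8), leaving
$$\mathbb E\big[(s(z)^2+\pi^2\rho^2)F\big]=\mathbb E\sum_i\frac{\partial_iF}{x_i-z}.$$
By conjugation this holds in both half-planes. We integrate it against $\bar\partial$ of an almost analytic extension of $\varphi\in C_c^\infty$. This is allowed because $\|s\|_p\lesssim1+1/|\eta|$. For the vector field $\mathsf u_i=\varphi(x_i)F$, the Helffer–Sjöstrand formula gives
$$\mathbb E\Big[\sum_i\partial_i\mathsf u_i+\sum_{i\ne j}\frac{\mathsf u_i-\mathsf u_j}{x_i-x_j}\Big]=0,\tag{18}$$
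with a principal value at infinity and a derivative at coincident points.

Let $\varphi$ be supported in $(-R,R)$. Factors of $F$ built from functions $f$ that are constant near this support are not differentiated. Hence (18) also holds conditionally on the configuration outside $(-R,R)$ and the number of points inside.

We first exclude multiple points. Work near a configuration in which a group of exactly $k\ge2$ particles coincide, with a cutoff $\chi\ge0$. Let $\bar x$ be the mean of the group and $d^2=\sum(x_i-\bar x)^2$ its spread. Take $\mathsf u_i=(x_i-\bar x)\,\chi\,\chi_0(d^2/\delta^2)$ on the group and zero elsewhere, where $\chi_0$ is a bump function equal to $1$ near $0$. This is a sum of two admissible fields. As $\delta\to0$, the integrand of (18) stays bounded and tends to $(k^2-1)\chi1_{d=0}$. So multiple points have probability zero.

Near a configuration of distinct points, the admissible fields span all smooth vector fields. Equation (18) then says that the conditional law, divided by (17), has zero distributional gradient on the set of ordered configurations. The conditional law is therefore (17). We let $R\to\infty$ and apply [14]. ∎

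&nbsp;

We come to the finite links. On the scale of the level spacing they couple every pair of levels with strength of order one, and the sum $\sum1/|x_i|$ over distant levels diverges logarithmically. The convergence in Theorem 1 rests on cancellation between the two sides of the spectrum. For a matrix $Z$, write
$$[Z]=\|Z\|_{HS}+\sum_\alpha|\mathrm{tr}\,P_\alpha Z|.$$

**Lemma 5.** *Let $H=H^0+V$, where $H^0$ satisfies (A) and (B). Let $V$ be Hermitian, independent of $H^0$, and invariant in law under conjugation by block diagonal unitaries. Fix $\theta>0$ and put $h=\sum h_\alpha P_\alpha$, with $h_\alpha$ as in (14). Suppose that, with probability tending to one, $Z=V(1+hV)^{-1}$ exists and $[Z]$ is bounded by a constant.*

*Let $\Pi$ be the spectral projection of $X=N(H^0-E)$ on $[-K,\theta K]$. Then for $f\in C_c(\mathbb R)$ the statistic $\mathrm{tr}f(N(H-E))$ is tight. Its difference from the same statistic of the matrix $\Pi(X+NZ)\Pi$, taken on the range of $\Pi$, tends to zero in probability as $N\to\infty$ and then $K\to\infty$.*

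*Proof.* Let $K_0$ be large and $K_j=K_0^{2^j}$. Let $r$ be the last index with $K_r\le\sqrt N$. Write $\Pi_j$ for the projection belonging to $K_j$ when $j\le r$, and put $\Pi_{r+1}=1$. Fix an interval $[-L,L]$ containing the support of $f$ in its interior. For real $|z|\le L$, put
$$R_j(z)=\frac{\Pi_{j+1}-\Pi_j}{X-z}-\delta_{jr}\frac hN,\qquad W_j=\frac{\Pi_{j+1}}{1+|X|}+\frac1N.$$

Define $B\star R=B(1+RB)^{-1}$, so that $(B\star R)\star R'=B\star(R+R')$. Put $\Gamma=NZ=NV\star(h/N)$, and set
$$\Gamma_{r+1}=\Gamma,\qquad \Gamma_j=\Gamma_{j+1}\star R_j(z).$$
If these inverses exist, then $\Gamma_0=NV\star\big((1-\Pi_0)(X-z)^{-1}\big)$. The block of $N(H-E)-z$ on the range of $1-\Pi_0$ is then invertible, and the Schur complement is
$$\Sigma(z)=\Pi_0(X-z+\Gamma_0)\Pi_0.$$
The matrix truncated at $K_l$ has a Schur complement $\Sigma^{(l)}$ of the same form, obtained by starting the recursion from $\Gamma$ at level $l$.

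We need one probabilistic estimate. Average over conjugation of $Z$ by a Haar block diagonal unitary $U$. For fixed $W\ge0$ and Hermitian $R$,
$$\mathbb E_U\|W^{1/2}\Gamma W^{1/2}\|_{HS}^2\lesssim[Z]^2(\mathrm{tr}\,W)^2,\qquad \mathbb E_U\|W^{1/2}\Gamma R\Gamma W^{1/2}\|_{HS}^2\lesssim[Z]^4(\mathrm{tr}\,W)^2[R]^2.\tag{19}$$
Indeed, by the Weingarten formula [15], an average containing $k$ factors $UZU^*$ is a sum of boundedly many terms. Each is $O(N^{-k})$ times a product of traces of blocks, in which every matrix occurs once. A trace containing $W$ is bounded by $\mathrm{tr}\,W$ times operator norms. Any other trace of two or more factors is bounded by Hilbert–Schmidt norms. The remaining traces are the block traces included in $[\,\cdot\,]$.

By (13) and (14), $\mathbb E\,\mathrm{tr}\,W_j\lesssim\log K_j$ and $\mathbb E[R_j(0)]\lesssim K_j^{-c}$, where we take $c\le1/2$. Put $\kappa=c/20$ and $|B|_j=\|W_j^{1/2}BW_j^{1/2}\|$. These norms increase with $j$. By (19) and Markov's inequality,
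$$|\Gamma|_j\le K_j^\kappa,\qquad |\Gamma R_j(0)\Gamma|_j\le K_j^{-10\kappa}\qquad\text{for all }j\le r,\tag{20}$$
outside an event whose probability vanishes as $N\to\infty$ and then $K_0\to\infty$. The rest of the proof is deterministic.

At step $j$, multiply each $\Gamma$ on both sides by $W_j^{1/2}$, and $R_j$ on both sides by $W_j^{-1/2}$. This respects $\star$. In this frame $R=R_j(z)$ has bounded norm and differs from $R_j(0)$ by $O(L/K_j)$. Although $R\Gamma$ need not be small, its square is small by (20). Hence
$$(1+R\Gamma)^{-1}=(1-R\Gamma)(1-R\Gamma R\Gamma)^{-1}=O(K_j^\kappa),$$
$$\Gamma\star R-\Gamma=-\Gamma R\Gamma(1+R\Gamma)^{-1}=O(K_j^{-9\kappa}).$$
For $B,B'$ within $K_j^{-8\kappa}$ of $\Gamma$ the corresponding inverses are still $O(K_j^\kappa)$. The identity $B\star R-B'\star R=(1+BR)^{-1}(B-B')(1+RB')^{-1}$ then gives
$$|B\star R-B'\star R|_j\lesssim K_j^{2\kappa}\,|B-B'|_j.\tag{21}$$
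Since $K_{j+1}=K_j^2$, downward induction shows that all the inverses exist and that $|\Gamma_j-\Gamma|_j\le K_j^{-8\kappa}$. The same is true of the truncated recursion.

The two recursions differ by at most $K_l^{-8\kappa}$ at level $l$. By (21) they differ by $O(K_l^{-6\kappa})$ at level $0$. Fix $l$ with $6\kappa2^l\ge2$. Removing the weight costs a factor $O(K_0)$, so
$$\|\Sigma(z)-\Sigma^{(l)}(z)\|\lesssim1/K_0\qquad(|z|\le L).$$

The eliminated blocks are invertible throughout $[-L,L]$. So the number of eigenvalues of either matrix below $z$ is a constant plus the number of negative eigenvalues of its Schur complement. Both Schur complements have $z$-derivative at most $-1$. Hence the two spectra in $[-L,L]$ can be matched to within $O(1/K_0)$, except near the endpoints. The number of eigenvalues there is at most the rank of $\Pi_0$, which gives tightness. We conclude by taking $K=K_l$. ∎

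&nbsp;

*Proof of Theorem 1.* Assume (A) and (B). Let $H^0$ consist of the sites and of all links inside clusters. Let $V=\sum_eV_e$ be the sum of the other links, where $V_e=V_{\alpha\beta}+V_{\beta\alpha}$. Along a subsequence, the measures $\nu_e=\sum_kv_k^2\delta_{v_k}$ of these links converge weakly to finite measures. We first show that the spectrum converges, and then identify the limit.

Choose $\theta$ so that $h_\alpha h_\beta v^2\ne1$ at every atom of the limiting measures. This excludes only countably many values. The matrix $Z_e=V_e(1+hV_e)^{-1}$ acts in each channel as
$$\tilde{\mathbf v}=\frac1{1-h_\alpha h_\beta v^2}\begin{pmatrix}-h_\beta v^2&v\\v&-h_\alpha v^2\end{pmatrix},$$
so $[Z_e]$ is bounded for large $N$.

Put $\Delta=\sum_{e\ne e'}V_ehZ_{e'}$. Independence of the bases gives $\mathbb E\|\Delta\|_{HS}^2\lesssim1/N$, and the diagonal blocks of $\Delta$ vanish. We have $(1+Vh)(1-\sum Z_eh)=1-\Delta h$. So, with probability tending to one, $1+Vh$ has a bounded inverse, and $Z-\sum Z_e=-(1-Zh)\Delta$. It follows that $[Z-\sum Z_e]\to0$ in probability. Thus Lemma 5 applies, and by (19) we may replace $Z$ by $\sum Z_e$ in a fixed window.

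By Lemma 4, the levels of $H^0$ in the window converge to independent sine processes, one for each cluster. Let $\psi_i$ be the corresponding eigenvectors of the cluster containing $\alpha$, and let $\rho^\alpha$ be the intensity of that cluster. Given $H^0$, the matrix $(\sqrt N\,a_k^*\psi_i)_{k,i}$ has the law of
$$\mathcal Z\,(\mathcal Z^*\mathcal Z/N)^{-1/2}\,\big(\psi_i^*P_\alpha\psi_j\big)^{1/2},$$
where $\mathcal Z$ has independent standard complex Gaussian entries. The second factor tends to $1$, and the third to $(\rho_\alpha/\rho^\alpha)^{1/2}$ by Lemma 4. Different ends of links have independent matrices $\mathcal Z$.

The channels that give atoms of $\nu_e$ away from zero converge individually. The other channels have total weight $J=\nu_e\{0\}$. By the central limit theorem they give independent Gaussian entries between the two clusters, of variance $J\rho_\alpha\rho_\beta/(\rho^\alpha\rho^\beta)$. By the law of large numbers they also shift the levels of the first cluster by $-h_\beta J\rho_\alpha/\rho^\alpha$, and similarly for the second.

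So the window matrix converges in law for each $K$. By Lemma 5, the spectra of these limits converge as $K\to\infty$ to a law $\Lambda(\nu)$, which is also the limit of the spectrum of $N(H-E)$. It depends only on the limiting $\nu_e$, the $m_\alpha$ and the clusters. Since the approximating sequence was arbitrary, a diagonal argument shows that $\Lambda$ is continuous in $\nu$.

Take in particular $Q_\alpha=\pi^2\rho_\alpha^2x^2/2$, $E=0$ and $\theta=1$, with no infinite links and with $t=\pi\sqrt{\rho_\alpha\rho_\beta}\,v\le1$ in every channel. Then $h=0$, the window matrix is (5), and $\nu\mapsto\tau$ is a homeomorphism. This proves (a) for finite links.

It remains to see that in general $\Lambda$ depends only on the contracted $\rho$ and $\tau$. The map $\nu\mapsto\tau$ is continuous, so by density we may assume that there are finitely many channels between clusters, all with $v>0$. For a cluster of intensity $\rho$, define
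$$\mathcal K(z)=\frac1{\pi\rho}\lim_{K\to\infty}\sum_{|y_i|\le K}\frac{\xi_i\xi_i^*}{y_i-z},\qquad S(z)=\frac{\mathcal K(z)-i}{\mathcal K(z)+i}.$$
Here $\{y_i\}$ is the sine process of the cluster, and $\xi_i$ is a standard Gaussian vector with one component for each channel ending there. The limit exists almost surely, because $\sum1/y_i$ converges in principal value and $\sum y_i^{-2}<\infty$. Take direct sums over clusters and over channels, and evaluate $\mathbf m$ at $\zeta=E$.

The window matrix is a finite rank perturbation of $\mathrm{diag}(y_i)$. Apply the determinant formula for such perturbations and let $K\to\infty$. The asymmetry of the window contributes $\rho_\alpha\log\theta$, which restores $h_\alpha$ to $\mathrm{Re}\,m_\alpha$. By Hurwitz's theorem the limiting spectrum is the zero set of
$$\prod_i(1-z/y_i)\,\det(\mathcal K(z)+B),\qquad B=(\mathrm{Im}\,\mathbf m)^{-1/2}(\mathbf v^{-1}+\mathrm{Re}\,\mathbf m)(\mathrm{Im}\,\mathbf m)^{-1/2}.$$
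The function $\prod_i(1-z/y_i)\det(\mathcal K+i)$ has no real zeros, since $\mathcal K$ is Hermitian on the real axis and has semidefinite residues of rank one. With $S_0=(B-i)/(B+i)$ we have $(B+i)(1-S_0S)(\mathcal K+i)=2i(\mathcal K+B)$. So the spectrum consists of the real solutions, with multiplicity, of
$$\det\big(1-S_0S(z)\big)=0.\tag{22}$$

In each channel $S_0=1-2i(B+i)^{-1}$ is a $2\times2$ unitary matrix. Its off-diagonal entries have squared modulus $T(v)$, and this determines it up to diagonal unitaries on the left and right. It therefore suffices to show that the law of the function $S$ of one cluster is invariant under left and right multiplication by constant unitaries.

For this we use the representation of a scattering matrix by a larger circular ensemble [16]. Let $U$ be Haar distributed in $U(n)$, and put $w=e^{2\pi i\rho z/n}$. Let $\mathcal K_n$ be the corner of $i(U+w)/(U-w)$ of the same size as $\mathcal K$. Its spectral expansion is $\sum_iu_iu_i^*\cot(\pi\rho(y_i-z)/n)$, where the $y_i$ are the rescaled eigenangles and the $u_i$ are the truncated eigenvectors. The $y_i$ tend to the sine process, and the $\sqrt n\,u_i$ to independent Gaussian vectors. The terms with $|y_i|>K$ have total mean $O(1/K)$ by symmetry. They have variance $O(1/K)$, because the eigenangles are determinantal and the eigenvectors are Haar distributed. So $\mathcal K_n\to\mathcal K$ in law.

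Write $U^*$ in blocks $U_{11},\dots,U_{22}$. The Schur complement formula gives
$$\frac{\mathcal K_n-i}{\mathcal K_n+i}=wU_{11}+w^2U_{12}(1-wU_{22})^{-1}U_{21}.$$
This has the required invariance, which passes to the limit. Every subsequence thus has a further subsequence with limit $\Xi(\rho,\tau)$, and (b) is proved. Continuity at $\infty$ in (a) follows from (b) by the same diagonal argument.

For (c), take $H^0=\bigoplus H_\alpha$ and $\theta=1$. Conjugating $V$ by an independent Haar block diagonal unitary does not change the law of the spectrum. Since $\|V\|\to0$, we have $\|Z-V\|_{HS}\to0$ and $\mathrm{tr}\,P_\alpha Z\to-\sum_\beta h_\beta J_{\alpha\beta}$. So Lemma 5 applies. The window entries are asymptotically Gaussian quadratic forms whose matrices have bounded Hilbert–Schmidt norm and vanishing operator norm. Their cumulants of order three and higher therefore vanish in the limit. Their means and covariances tend to those found above for $\nu_e=J_{\alpha\beta}\delta_0$. The limit is thus the one given by (b). ∎

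*Proof of Theorem 2.* Realize $\Xi(\rho,\tau)$ with the Gaussian sites used above, so that the constants in Lemmas 1 and 3 depend only on $\rho$. All estimates below are understood after $N\to\infty$.

Put $z=i\eta$, $w=u+i\eta$ and $\delta s=\sum\delta g_\alpha$. Then $\omega=2\eta+iu$. By (13) and (15), the covariance in (7) is the limit of $\frac12\mathrm{Re}\,\mathbb E\,\delta s(z)\overline{\delta s(w)}$.

In the limit $D_\alpha(g_\alpha)=2\pi i\rho_\alpha\,\delta g_\alpha+\delta g_\alpha^2$. With $F=\overline{\delta s(w)}$, the right side of (8) is
$$-N^{-3}\,\mathbb E\,\mathrm{tr}\,G(\bar w)^2P_\alpha G(z)P_\alpha=-\rho_\alpha\,\partial_{\bar w}\phi_\alpha,$$
where $\phi$ is formed with $A=P_\alpha$. Lemma 3 and Cauchy's formula now give
$$\mathbb E\,\delta s(z)\overline{\delta s(w)}=\mathrm{tr}(\omega+\mathcal L)^{-2}-\sum_\alpha\frac{\mathbb E\,\delta g_\alpha(z)^2\,\overline{\delta s(w)}}{2\pi i\rho_\alpha}+O\big(\eta^{-5/2}\min(1,\sigma_*/\eta)\big).$$
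The cubic terms are $O(\eta^{-3})$ by Lemma 1. This proves (7).

For fixed $\tau$ we improve the bound on the cubic terms. Use (8) with $F=\delta g_\alpha(z)\overline{\delta s(w)}$. Up to a quartic term of size $O(\eta^{-4})$, it expresses $2\pi i\rho_\alpha\,\mathbb E\,\delta g_\alpha^2\,\overline{\delta s}$ as
$$-N^{-3}\,\mathbb E\big[\overline{\delta s}\;\mathrm{tr}(P_\alpha G(z))^3+\delta g_\alpha\;\mathrm{tr}\,G(\bar w)^2P_\alpha G(z)P_\alpha\big].$$
Lemma 3 with $A=1-P_\alpha$ gives $N^{-2}\mathbb E\|P_\alpha G-GP_\alpha\|_{HS}^2=O(\eta^{-2})$. So we may commute $P_\alpha$ through the Green's functions at a cost $O(\eta^{-7/2})$. The two normalized traces then become second divided differences of $g_\alpha$, which are deterministic up to $O(\eta^{-3})$ in $L^p$. Their deterministic parts do not contribute, by (15). Thus the cubic terms are $O(\eta^{-7/2})$. ∎

*Proof of the Corollary.* Pass to a subsequence along which all the transmission measures converge. Let $C'$ be the number of clusters, and let $\mathcal L'$ be the operator (6) of the contracted lattice. By Theorems 1 and 2, the limit satisfies
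$$\mathrm{Var}\,n_\eta(0)=\frac{C'}{8\eta^2}-\frac{\mathrm{tr}\,\mathcal L'}{8\eta^3}+O(\eta^{-7/2}).$$
Its law therefore determines $C'$ and $\mathrm{tr}\,\mathcal L'$. It is a sine process exactly when $C'=1$, and it is the decoupled superposition exactly when $C'=C$ and $\mathcal L'=0$. Requiring this along every such subsequence gives the two criteria. ∎

&nbsp;

Let us look at some special cases. Suppose that the links are also in the trace class, so that $V_{\alpha\beta}=\lambda_{\alpha\beta}W$ with $\lambda_{\alpha\beta}\le N^{-\epsilon}$, and $W$ has a confining polynomial weight $e^{-N\,\mathrm{tr}\,Q_{\alpha\beta}(W^*W)}$. All transmission coefficients then tend to zero, and only the first term of (5) survives, with
$$\sigma^0=4\pi^2\rho_\alpha\rho_\beta\lim\lambda_{\alpha\beta}^2\,\mathrm{tr}\,W^*W\in[0,\infty].$$
The potentials enter only through these numbers and the $\rho_\alpha$. So for weak coupling, and on the local scale, the universality asked for in [1] holds for the entire point process.

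For the homogeneous Gaussian lattice of [1], a link has entries of variance $1/(NM^2)$, and the crossover takes place at $M^2\asymp N$. If $\epsilon_k$ are the eigenvalues of the hopping matrix of [1], then $\gamma_k=2\pi\rho_\alpha\lim N(\epsilon_0-\epsilon_k)$. Equation (7) is the scaling form of the sum $\sum_k\epsilon_k(1-\epsilon_kG(z)G(w))^{-2}$ found there. Formulas of this type go back to Altshuler and Shklovskii, and were proved for band matrices on much larger scales by Erdős and Knowles [17]. Theorem 1(c) settles the eigenvalue statistics in the critical case of [6] when the blocks are GUE matrices. It does not cover general Wigner blocks.

At the other extreme, a link may consist of a few channels of order one. The potentials then also enter through $\mathrm{Re}\,m_\alpha$, but only in the combination (3). By the Corollary, no bounded number of channels across a cut produces a sine process, even if all of them are perfectly open.

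Our results do not cover links with $\mathrm{tr}\,V^*V$ of order $N$, which change the density of states, or correlations between macroscopically separated energies. Nor have we proved that different transmission measures of equal mass give different processes.

We end with a conjecture. Put the same finite conductance on every bond of a large box in $\mathbb Z^d$, with $d\ge3$, and rescale $\Xi$ to unit intensity. The conductance across a macroscopic cut now grows with the box, while that across the cut around one site stays bounded. We expect the limit to be Poisson for small conductance and sine for large conductance. By Theorem 1, with $N\to\infty$ taken first, this would be a single question about the matrices (5), with the same answer for the whole trace class.
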